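# Optimal Approximation Exponents for Scenario-Based Sequencing and Scheduling of an Operating Room with Fixed Equal Costs

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study the sequencing and scheduling of $n$ surgeries under $K$ equally likely duration scenarios, which may encode arbitrary correlations. The waiting, idle and overtime cost rates are fixed constants common to all surgeries, and the first two are positive. Mancilla and Storer proved the finite scenario problem NP-complete using rates that grow with the instance. For every choice of fixed rates and every $\epsilon>0$, we show that it is NP-hard to approximate within $n^{1-\epsilon}$ or $K^{1/2-\epsilon}$. Both exponents are optimal unless P = NP, since we give a polynomial time algorithm with ratio $O(\min\{n,K^{1/2+o(1)}\})$. For each fixed $K\ge2$ we give an efficient approximation scheme. When overtime is free, we also determine exactly which rates make the problem with $K$ scenarios strongly NP-complete.

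## 2 Introduction

The daily plan of an operating room is drawn up before the surgery durations are known. Short bookings make patients wait, while long bookings leave the room idle and may cause overtime. A common approach represents the durations by a finite list of scenarios and minimizes the average cost over the list. This is the sample average approximation sequencing and scheduling problem (SAA-SSP).

Two decisions are involved: the order of the surgeries and their appointment times. Once the order is chosen, the times solve a linear program. Mancilla and Storer [1] proved that the joint problem is NP-complete in two settings. Their Theorem 2 has equal rates across surgeries, but the number of scenarios and the ratio of idle to waiting cost grow with the instance. Their Theorem 5 has two scenarios, but the rates depend on the surgery. Neither covers fixed equal rates or addresses approximation.

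For a fixed waiting rate $\alpha>0$, idle rate $\beta>0$ and overtime rate $\gamma\ge0$, we prove the following.

- Approximation within $n^{1-\epsilon}$ or $K^{1/2-\epsilon}$ is NP-hard (Theorem 4).
- For each fixed $K\ge2$, the problem is strongly NP-complete if $K\beta>\alpha$. It is polynomially solvable if $K\beta\le\alpha$ and $\gamma=0$ (Theorem 7). In particular, two scenarios and unit rates suffice for hardness, which implies both theorems of [1].
- The ratio $O(\min\{n,K^{1/2+o(1)}\})$ is achievable in polynomial time (Theorem 8).
- For fixed $K$ there is an efficient polynomial time approximation scheme (Theorem 12).

Section 3 reviews related work and Section 4 sets up the model. Section 5 contains the hardness results, and Sections 6 and 7 the algorithms. Section 8 concludes. Two technical lemmas are proved in the appendices.

## 3 Literature Review

We discuss appointment sequencing first and then the techniques we borrow. [2] treated scheduling for a given order as a stochastic linear program, and [3] added the sequencing decision and compared ordering heuristics. The closest work is [1], whose model we use. [4] studied sequencing within given appointment intervals and proved a variant NP-hard. [5] bounded the approximation ratio of the smallest-variance-first rule for independent durations under further distributional assumptions. [6] and [7] obtained algorithms and complexity results for robust models with interval durations. We know of no earlier inapproximability bound or general approximation guarantee for SAA-SSP with fixed equal rates.

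Our first reduction starts from the familiar encoding of 3-Partition by items and separators, used in [1] and related to the stock size problem [9]. Our second uses the dual of the scheduling linear program, which also appears in [1]. The algorithms use the rounding method of Beck and Fiala [10], the shifting technique of [11], and configuration linear programs as in bin packing [12]. The list in Appendix B is a weighted adaptation of the universal trees developed for parity games by [13], in the recursive form given by [14].

## 4 Problem Statement

There are $n\ge2$ jobs (surgeries). We write $\|\cdot\|$ for the $\ell_1$ norm on $\mathbb R^K$ and $\mathbf 1$ for the all-ones vector. Superscripts index scenarios. Inequalities, maxima and positive parts of vectors are taken coordinatewise.

**Parameters**

- $z_j\in\mathbb Z_{\ge0}^K$: the durations of job $j$.
- $d$: the length of the regular working day.
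- $\alpha>0$, $\beta>0$, $\gamma\ge0$: fixed rational cost rates. Constants in $O(\cdot)$ may depend on them.

**Variables**

- $\pi(i)$: the job in position $i$.
- $t_i$: its appointment time, with $t_1=0$. We call $a_i=t_{i+1}-t_i$ its allowance.

The waiting and idle vectors are given by $w_1=0$ and, for $i<n$,
$$w_{i+1}=(w_i+z_{\pi(i)}-a_i\mathbf 1)^+,\qquad s_i=w_{i+1}-(w_i+z_{\pi(i)}-a_i\mathbf 1).\tag{1}$$
We minimize $K$ times the average cost, namely
$$\alpha\sum_{i}\|w_i\|+\beta\sum_{i<n}\|s_i\|+\gamma\,\|(w_n+z_{\pi(n)}+(t_n-d)\mathbf 1)^+\|.\tag{2}$$
Its minimum is denoted OPT. The decision problem asks whether OPT is at most a given budget. It is in NP, because each sequence can be evaluated by linear programming.

It does not matter whether the $t_i$ are required to be nondecreasing. Replacing $t_i$ by $\max_{h\le i}t_h$ changes no actual starting time and increases no waiting time.

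### 4.1 Properties of the Formulation

Our algorithms try every job in the last position and keep the best result. In analyzing them we assume that job $n$ is last in an optimal solution, and put $m=n-1$. For $j\le m$, let $\mu_j$ be a median entry of $z_j$, and set
$$X_j=z_j-\mu_j\mathbf 1,\qquad \sigma_j=\|X_j\|,\qquad \sigma=\sum_{j\le m}\sigma_j,\qquad Y=\sum_{j\le m}X_j.$$

A *plan* consists of an order $\pi$ of the jobs $1,\dots,m$, real numbers $b_i$, and vectors $W_i\ge0$, with $W_0=0$ and
$$W_i\ge W_{i-1}+X_{\pi(i)}-b_i\mathbf 1\qquad(1\le i\le m).\tag{3}$$
Its *value* and *load* are
$$\text{value}=\alpha\sum_i\|W_i\|+G\Big(W_m+\sum_i b_i\mathbf 1\Big),\qquad \text{load}=\sigma+\sum_i\|W_i\|+K\sum_i b_i^+,$$
where
$$G(v)=\beta\langle\mathbf 1,v-Y\rangle+\gamma\Big\|\Big(v+z_n+\Big(\sum_{j\le m}\mu_j-d\Big)\mathbf 1\Big)^+\Big\|.$$
The function $G$ is convex, piecewise linear and nondecreasing, and
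$$G(v)-G(v')\le(\beta+\gamma)\|(v-v')^+\|.\tag{4}$$

**Lemma 1.**

*(a) Every plan yields a schedule whose cost is at most the value of the plan. This value is at most $\mathrm{OPT}+(\alpha+\beta+\gamma)\cdot\mathrm{load}$.*

*(b) Some plan has value $\mathrm{OPT}$ and load $O(\mathrm{OPT})$. In particular, $\sigma=O(\mathrm{OPT})$.*

*Proof.* (a) Use the allowances $a_i=\mu_{\pi(i)}+b_i$. Summing (1) gives $\sum s_i=w_n+\sum b_i\mathbf 1-Y$, so the cost (2) equals $\alpha\sum\|w_i\|+G(w_n+\sum b_i\mathbf 1)$. Induction gives $w_{i+1}\le W_i$, which proves the first statement. Also $G(Y)=\gamma\|(\sum_{j\le n}z_j-d\mathbf 1)^+\|\le\mathrm{OPT}$. The second statement now follows from (4) with $v'=Y$.

(b) In an optimal schedule put $W_i=w_{i+1}$ and $b_i=a_i-\mu_{\pi(i)}$. This is a plan of value OPT. Let $E_i=X_{\pi(i)}-b_i\mathbf 1=W_i-W_{i-1}-s_i$. A median minimizes total absolute deviation, so $\sigma_{\pi(i)}\le\|E_i\|$, and hence $K|b_i|\le2\|E_i\|$. The load is therefore at most $7\sum\|W_i\|+3\sum\|s_i\|=O(\mathrm{OPT})$. □

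We also need linear programming duality in explicit form. Call $y_1,\dots,y_n\in\mathbb R^K$ *prices* if $y_n=0$ and, for $i<n$,
$$\langle\mathbf 1,y_i\rangle=0,\qquad y_i\ge-\beta\mathbf 1,\qquad y_i-y_{i+1}\le\alpha\mathbf 1.$$

**Lemma 2.** *For any prices, sequence and schedule, the waiting and idle cost equals*
$$\sum_i\langle y_i,z_{\pi(i)}\rangle+\sum_{i<n}\langle\alpha\mathbf 1-y_i+y_{i+1},w_{i+1}\rangle+\sum_{i<n}\langle\beta\mathbf 1+y_i,s_i\rangle.\tag{5}$$
*Hence the first sum is a lower bound on the cost.*

*Proof.* By (1), $\langle y_i,z_{\pi(i)}\rangle=\langle y_i,w_{i+1}-w_i-s_i\rangle$ for $i<n$. Sum over $i$, using $w_1=y_n=0$. All terms in the last two sums of (5) are nonnegative. □

## 5 Problem Complexity

### 5.1 Hardness of Approximation

We reduce from the following problem, which is NP-complete even when its numbers are written in unary [8].

**Definition 3.** *3-Partition: given positive integers $R,e_1,\dots,e_{3q}$ with $\sum e_j=qR$ and $R/4<e_j<R/2$, decide whether the $e_j$ can be split into $q$ triples of sum $R$.*

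**Theorem 4.** *Fix $\alpha,\beta>0$, $\gamma\ge0$ and $0<\epsilon<1/2$. It is NP-hard to approximate SAA-SSP within $\max\{n^{1-\epsilon},K^{1/2-\epsilon}\}$, even with durations written in unary.*

From an instance of 3-Partition we form a *gadget* of $g=4q+1$ vectors in $\mathbb Z^2$:

- an opener $(0,R)$ and a closer $(-R,0)$;
- $q-1$ separators $(-R,R)$;
- $3q$ items $(e_j,-e_j)$.

These vectors sum to zero.

**Lemma 5.** *The gadget has an order with all prefix sums nonnegative if and only if a 3-partition exists.*

*Proof.* Given a 3-partition, list the opener, then the triples with a separator between consecutive triples, and then the closer.

Conversely, suppose that all prefix sums are nonnegative. The first vector is nonnegative, so it is the opener. The last is nonpositive, so it is the closer. Every intermediate prefix sum then has the form $(x,R-x)$ with $0\le x\le R$. A separator or the closer can occur only when $x=R$, and it resets $x$ to $0$. The items are thus divided into $q$ groups of sum $R$, and the bounds on $e_j$ make each group a triple. □

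Put $\kappa=\min\{\alpha,\beta\}$ and $N=(\lceil8\alpha/\kappa\rceil Rg^2)^{\lceil2/\epsilon\rceil}$. Take $N$ copies of the gadget, with one job for each vector, and set
$$n=Ng,\qquad K=N^2,\qquad d=nR.$$
The job for vector $v$ in copy $c$ has duration $R+v^1$ in scenario $2c-1$, duration $R+v^2$ in scenario $2c$, and duration $R$ in all other scenarios. The instance has polynomial size.

The idea is that a badly ordered copy leaves a delay that no other copy can absorb. Either all later patients suffer this delay, or extra time is booked and is paid for in almost every scenario.

*Proof of Theorem 4.* First suppose that a 3-partition exists. Run the copies one after another, each in the order of Lemma 5, with all allowances equal to $R$. There is no idle time or overtime, and $\|w_i\|\le R$ for all $i$. Hence $\mathrm{OPT}\le\alpha RgN$.

Now suppose that no 3-partition exists. Take any sequence and schedule, and let $\Delta=\sum_{i<n}(a_i-R)^+$.

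*Case 1: $\Delta\ge1/2$.* In each scenario $k>2N$, (1) gives $(a_i-R)^+\le s_i^k+w_i^k$. The cost is thus at least $\kappa(K-2N)\Delta\ge\kappa N^2/4$.

*Case 2: $\Delta<1/2$.* Let $i_c$ be the position of the last job of copy $c$. By Lemma 5, some prefix of the order induced on this copy has a coordinate sum at most $-1$. The complementary suffix has sum at least $1$ in that coordinate. Let $k\in\{2c-1,2c\}$ be the corresponding scenario, and let $h$ be the position of the first job of the suffix. Jobs of other copies last exactly $R$ in scenario $k$. So for every $i>i_c$,
$$w_i^k\ge\sum_{p=h}^{i-1}(z^k_{\pi(p)}-a_p)\ge1-\Delta>\tfrac12 .$$
Different copies use different scenarios, and the positions $i_c$ are distinct. The cost is therefore at least $\frac\alpha2\sum_c(n-i_c)\ge\alpha N(N-1)/4$.

In both cases the cost is at least $\kappa N^2/8$. The ratio between the bounds for the two kinds of instance is
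$$\frac{\kappa N}{8\alpha Rg}>gN^{1-\epsilon}\ge\max\{n^{1-\epsilon},K^{1/2-\epsilon}\}.$$
An algorithm with the stated ratio would therefore decide 3-Partition. □

### 5.2 A Fixed Number of Scenarios

**Definition 6.** *Pairing: given positive integers $p_1,\dots,p_{2q}$ and $f_1,\dots,f_q$ with $\sum p_j=\sum f_j=Q$, decide whether the $p_j$ can be split into pairs with sums $f_1,\dots,f_q$.*

Pairing is strongly NP-complete. Indeed, Numerical Matching with Target Sums [8, problem SP17] is the strongly NP-complete version in which each pair must take one number from each of two lists of length $q$. Add the total of the first list to every target and to every number of the second list. Each pair must then contain at least one number of the second list, and hence exactly one.

**Theorem 7.** *Fix $K\ge2$, $\alpha,\beta>0$ and $\gamma\ge0$. If $K\beta>\alpha$, then SAA-SSP with $K$ scenarios is strongly NP-complete. If $K\beta\le\alpha$ and $\gamma=0$, it is solvable in polynomial time.*

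*Proof.* Suppose that $K\beta\le\alpha$ and $\gamma=0$, and let $\rho_j=K\max_kz_j^k-\|z_j\|$. For $i<n$, let $y_i$ equal $(K-1)\beta$ in one scenario where job $\pi(i)$ is longest, and $-\beta$ elsewhere. With $y_n=0$ these are prices, so the cost is at least $\beta\sum_{i<n}\rho_{\pi(i)}$. The allowances $a_i=\max_kz^k_{\pi(i)}$ attain this bound. It is therefore optimal to put a job with largest $\rho_j$ last.

Now suppose that $K\beta>\alpha$. Define the constants
$$H=(K-2)\beta/2,\qquad T=\lceil H/\alpha\rceil,\qquad\theta=T\alpha-H\in[0,\alpha).$$
Given a Pairing instance, create the jobs below. All have duration zero in scenarios $3,\dots,K$, so only their first two durations are shown.

- *Type 1:* the $2q$ jobs $(p_j,0)$.
- *Type 2:* the $q$ jobs $(0,f_j)$.
- *Guard:* if $\theta<\alpha/2$, one job $(M_1,0)$, where $M_1$ is the least integer with $(\alpha/2-\theta)M_1>\alpha Q$. Otherwise there is no guard and $M_1=0$.
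- *End jobs:* $T$ jobs $(M_2,M_2)$, where $M_2$ is the least integer with $2(\alpha-\theta)M_2>B_0$, and $B_0=(\alpha+2H)Q+(H+\theta)M_1$.

Set $d=Q+M_1+TM_2$, and let the budget be $B=B_0+\alpha T(T-1)M_2$. All these numbers are $O(Q)$. Also $n>3q$, because $T=0$ implies $\theta=0$.

Put $h_i=\min\{(n-i)\alpha,H\}$. This equals $H$ for $i\le n-T$ and $(n-i)\alpha$ for $i>n-T$. Take any numbers $\eta_i$ such that $|\eta_i|\le\alpha/2$ for all $i$, $|\eta_{n-T}|\le\theta$, and $\eta_i=0$ for $i>n-T$. Define
$$y_i^1=h_i+\eta_i,\qquad y_i^2=h_i-\eta_i,\qquad y_i^k=-\frac{2h_i}{K-2}\quad(3\le k\le K).$$
We check that these are prices. Their coordinates sum to zero, and $y_n=0$. The first two coordinates are strictly greater than $-\beta$, because $H-\alpha/2>-\beta$. In these coordinates $y_i-y_{i+1}$ is $\pm(\eta_i-\eta_{i+1})$ for $i<n-T$, is $\alpha-\theta\pm\eta_i$ for $i=n-T$, and is $\alpha$ afterwards. The other coordinates are at least $-\beta$ and nondecreasing in $i$.

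The first sum in (5) becomes
$$\sum_ih_i(z^1_{\pi(i)}+z^2_{\pi(i)})+\sum_i\eta_i(z^1_{\pi(i)}-z^2_{\pi(i)}).\tag{6}$$

*Claim 1: A solution within budget has the end jobs in the last $T$ positions and the guard, if present, in position $n-T$.*

If an end job is elsewhere, take $\eta=0$. The end jobs alone contribute at least $\alpha T(T-1)M_2+2(\alpha-\theta)M_2>B$ to (6). If the end jobs are in place but the guard is not, take $\eta_i=\alpha/2$ at the guard and $\eta_i=0$ elsewhere. Then (6) equals $B+(\alpha/2-\theta)M_1-\alpha Q>B$. This proves the claim.

For sequences of this form, choose $\eta_i=\alpha/2$ at type 1 jobs, $-\alpha/2$ at type 2 jobs, and $\theta$ at the guard. Then (6) equals $B$. So the budget is met exactly when there is no overtime cost and the last two sums of (5) vanish.

*Claim 2: A pairing gives a solution within budget.*

For each pair with $p+p'=f$, run the jobs $(p,0),(0,f),(p',0)$ with allowances $0,p,p'$. Finish with the guard and the end jobs, using zero allowances.

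There is no overtime, and no waiting in scenarios $k\ge3$. Idle time occurs only for $k\ge3$ and $i\le3q$, where $y_i^k=-\beta$. The waiting vectors after the three jobs of a triple are $(p,0)$, $(0,p')$ and $(0,0)$, and their positive entries have coefficient zero in (5). The same holds for scenario 1 after the guard, and for scenarios 1 and 2 after an end job. Hence the cost is $B$.

*Claim 3: A solution within budget gives a pairing.*

Since $y_i^1,y_i^2>-\beta$, scenarios 1 and 2 have no idle time. Thus $D_i=\sum_{r\le i}(z^1_{\pi(r)}-z^2_{\pi(r)})$ equals $w^1_{i+1}-w^2_{i+1}$ for $i\le 3q$. We have $D_0=D_{3q}=0$. If positions $i$ and $i+1\le3q$ hold jobs of the same type, then $y_i=y_{i+1}$. This forces $w_{i+1}=0$ and so $D_i=0$.

A type 1 job changes $D$, so it must have a type 2 neighbor. There are $2q$ jobs of type 1 and at most $2q$ such adjacencies. Hence each type 1 job has exactly one type 2 neighbor, and each type 2 job has two type 1 neighbors. The first $3q$ positions therefore split into triples of types $1,2,1$. Since $D$ vanishes at both ends of each triple, the triples give a pairing. □

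## 6 Proposed Solution Methodology

**Theorem 8.** *For fixed $\alpha,\beta>0$ and $\gamma\ge0$, SAA-SSP has a deterministic polynomial time algorithm with approximation ratio $O(\min\{n,\Lambda\sqrt K\})$, where $\Lambda=2^{O(\sqrt{\log K}\log\log K)}=K^{o(1)}$.*

By Lemma 1 it suffices to approximate the minimum load of a plan. Any order with $b_i=0$ and $W_i=\sum_{h\le i}X_{\pi(h)}^+$ has load at most $n\sigma$. This *simple plan* gives the ratio $O(n)$, and it is optimal if $\sigma=0$. From now on assume $\sigma>0$, and put $L=\lceil\sqrt K\rceil$.

To obtain the bound in $K$, we assign jobs to slots by linear programming, with $O(L)$ jobs in each slot. A single extension of the booked time then covers the rounding error of a whole slot. The main difficulty is to choose the slot capacities without knowing the optimal sequence.

### 6.1 The Assignment LP

A *template* is a list $c=(c_1,\dots,c_P)$ of positive slot capacities. Its weight is $|c|=\sum_{p\le P}c_p$. We add a terminal slot $P+1$ of infinite capacity. The program $\mathrm{LP}(c)$ has a variable $x_{jp}\ge0$ whenever $j\le m$ and $\sigma_j\le c_p$. For $1\le p\le P$ it also has a vector $V_p\ge0$ and a scalar $\delta_p\ge0$. With $V_0=0$, it reads
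$$\text{minimize}\quad L\sum_{p\le P}\|V_p\|+K\sum_{p\le P}\delta_p$$
subject to
$$\sum_px_{jp}=1\quad(j\le m),\qquad\sum_jx_{jp}\le2L\quad(p\le P+1),\tag{7}$$
$$V_p\ge V_{p-1}+\sum_jx_{jp}X_j-\delta_p\mathbf 1\qquad(p\le P),\tag{8}$$
$$V_p\ge\sum_jx_{jp}X_j^+-\delta_p\mathbf 1\qquad(p\le P).\tag{9}$$
Constraint (9) protects against an unfavorable order of the jobs within a slot.

**Lemma 9.** *A solution of $\mathrm{LP}(c)$ with objective value $\Psi$ can be converted in polynomial time into a plan of load at most $6\Psi+8K|c|+7L\sigma$.*

The proof is in Appendix A.

### 6.2 Choice of the Template

The next lemma provides one template that accommodates every short list of sizes. It is proved in Appendix B.

**Lemma 10.** *One can construct, in time polynomial in $K$, a template $\mathcal T=(c_p)$ of weight $\Lambda=2^{O(\sqrt{\log K}\log\log K)}$ with the following property. For any $v_1,\dots,v_e\ge0$ with $1\le e\le L$ and $\sum v_i\le1$, there are slots $p(1)<\dots<p(e)$ of $\mathcal T$ such that*

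1. *$c_{p(i)}\ge v_i$;*
2. *$c_p\ge\min\{v_i,v_{i+1}\}$ for $p(i)<p<p(i+1)$;*
3. *$c_p\ge v_e$ for $p>p(e)$.*

In particular $\Lambda\ge1$. Let $\tau=\lceil\log_2n\rceil+1$. Take $U>0$, put $S=U/L$, and let $\mathbf g=(g_0,\dots,g_{\tau-1})$ be nonnegative integers with sum at most $4\tau$. The template $c(U,\mathbf g)$ consists of $m_\nu=\lceil2^\nu g_\nu/\tau\rceil$ copies of the scaled list $2^{-\nu}S\,\mathcal T$ for each $\nu$, followed by one *final copy* of $S\,\mathcal T$. Since $\sum m_\nu2^{-\nu}\le6$, there are $O(n)$ copies, and
$$|c(U,\mathbf g)|\le7\Lambda U/L.\tag{10}$$
There are at most $2^{5\tau}=O(n^5)$ choices of $\mathbf g$.

**Lemma 11.** *If some plan has load at most $U/2$, then for some $\mathbf g$ the program $\mathrm{LP}(c(U,\mathbf g))$ has a solution with objective value at most $16L\Lambda U$.*

*Proof.* We cut the plan into short runs, called tracks, and interleave them. Replacing $b_i$ by $b_i^+$, we may assume $b_i\ge0$. Give position $i$ the weight $v_i=\sigma_{\pi(i)}+\|W_{i-1}\|+\|W_i\|$. The total weight is at most $U$.

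*Cutting.* Some residue class of positions modulo $L$ satisfies $\sum\|W_i\|\le U/L$. Cut the sequence after each position in this class. The resulting pieces have at most $L$ jobs. Call a piece *heavy* if it is the last piece or its weight exceeds $S$, and *light* otherwise. There are at most $L$ heavy pieces.

*Heavy pieces.* Scan each heavy piece from left to right, collecting jobs into a track. If a job would raise the weight of the track above $S$, send that job to the terminal slot and start a new track after it. Each such job, together with the track before it, has weight greater than $S$, and these groups are disjoint. So fewer than $L$ jobs go to the terminal slot, and at most $2L$ nonempty tracks arise. Assign these tracks to the final copy.

*Light pieces.* Each light piece is one track. Its class is the largest $\nu\le\tau-1$ for which its weight is at most $2^{-\nu}S$. If $n_\nu$ pieces have class $\nu$, then
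$$\sum_\nu n_\nu2^{-\nu}S\le2U+n2^{-(\tau-1)}S\le3U.$$
Thus the numbers $g_\nu=\lceil\tau2^{-\nu}n_\nu/L\rceil$ sum to at most $4\tau$, and they give $m_\nu\ge n_\nu/L$. Distribute the tracks of class $\nu$ among their $m_\nu$ copies, with at most $L$ in each.

*The solution.* Place each track in its copy by Lemma 10, suitably scaled. Every job lies in a slot of sufficient capacity, and a track puts at most one job in any slot. This defines an integral $x$ satisfying (7).

We define $V_p$ and $\delta_p$ as sums of contributions from the tracks in the copy containing slot $p$. A track contributes $W_i$ to $V_p$, where $i$ is its latest position placed in a slot at most $p$. It contributes zero if there is no such position. It contributes $b_i$ to $\delta_p$ if its position $i$ is placed in slot $p$. There is one exception. In the last slot of its copy, a light track ending at position $i$ contributes zero to $V_p$ and an additional $\|W_i\|$ to $\delta_p$.

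Constraints (8) and (9) hold separately for each track. This follows from (3) and its consequence $W_i\ge X_{\pi(i)}^+-b_i\mathbf 1$, together with $W_i\le\|W_i\|\mathbf 1$ for the exception.

We have $\|W_i\|\le v_i$, and $\|W_i\|\le v_{i+1}$ for $i<m$. By Lemma 10, each contribution to $V_p$ therefore has norm at most $c_p$, so $\|V_p\|\le2Lc_p$. Light tracks end at cut positions, so $\sum\delta_p\le\sum b_i+U/L$. By (10) and $K\le L^2$, the objective value is at most
$$2L^2|c|+K\sum b_i+KU/L\le14L\Lambda U+U+LU\le16L\Lambda U.\qquad\square$$

### 6.3 Proposed Algorithm

For each choice of the last job, perform these steps.

1. Form the simple plan.
2. If $\sigma>0$, solve $\mathrm{LP}(c(U,\mathbf g))$ for every $U\in\{2\sigma,4\sigma,\dots,2^\tau\sigma\}$ and every $\mathbf g$.
3. Round the solution of each feasible program by Lemma 9.
4. Convert all these plans to schedules by Lemma 1.

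Return the cheapest schedule found.

*Proof of Theorem 8.* There are polynomially many programs, each of polynomial size. The minimum load $\ell$ lies in $[\sigma,n\sigma]$, so some tested $U$ satisfies $2\ell\le U\le4\ell$. Lemmas 9 and 11, together with (10), give a plan of load $O(L\Lambda\ell)$. By Lemma 1, $\ell=O(\mathrm{OPT})$ and the resulting schedule costs $O(L\Lambda)\cdot\mathrm{OPT}$. The simple plan supplies the bound $O(n)\cdot\mathrm{OPT}$. □

## 7 Accuracy Attainable with a Fixed Number of Scenarios

**Theorem 12.** *For fixed $\alpha,\beta>0$ and $\gamma\ge0$, and any $\epsilon>0$, a solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in time $F(K,\epsilon)$ times a polynomial in the input length, for some function $F$.*

*Proof.* Assume that $\sigma>0$ and that $h=1/\epsilon\ge2$ is an integer. In this proof constants in $O(\cdot)$ may depend on $K$, but not on $\epsilon$. It suffices to find a plan of value $(1+O(\epsilon))\mathrm{OPT}$. We keep the function $G$ fixed when the vectors $X_j$ are altered.

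A *block* is a run of jobs with data $(b_i,W_i)$, $W_i\ge0$, that satisfies (3) starting from the zero vector. It is *closed* if its last $W_i$ is zero. Closed blocks followed by one arbitrary block form a plan, whose value does not depend on the order of the closed blocks. By (4), the following operations increase the value by at most the stated costs.

- (O1) Replace $X_j$ by $X_j'$ and raise its $b_i$ by $\|X_j-X_j'\|$. The cost is $O(\|X_j-X_j'\|)$.
- (O2) Raise $b_i$ by $\|W_i\|$ and replace $W_i$ by zero. The cost is $O(\|W_i\|)$.
- (O3) Move job $j$ from a block with at least two jobs into its own closed block, with $b=\sigma_j$. The cost is $O(\sigma_j)$. To remove the job, replace $X_j$ by zero using (O1), and add its inequality (3) to that of a neighbor in the block. This merges two numbers $b_i$ and eliminates the vector $W_i$ between them.

*Simplifying an optimal plan.* Start from the plan of Lemma 1(b). Jobs with $\sigma_j=0$ can be split off by (O3) at no cost, and we ignore them below. Apply (O2) on the cheapest residue class of positions modulo $h$. This yields blocks of at most $h$ jobs, at cost $O(\epsilon\,\mathrm{OPT})$. Next use (O3) to split off each job whose $\sigma_j$ is at most $\epsilon^2$ times the largest in its block. These $\sigma_j$ sum to at most $\epsilon\sigma$.

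Job $j$ has *scale* $a=\lfloor\log_2\sigma_j\rfloor$, which lies in $[0,\log_2\sigma]$. Round the entries of $X_j$ down to multiples of $\epsilon2^a$. By (O1) this costs $O(\epsilon\sigma)$ in total. The scale and the rounded vector form the *type* of the job.

A *configuration* is a list of at most $h$ types whose scales differ by at most $2\log_2h+1$. Its scale is the largest of these. Every block now has a configuration, and there are at most $C=C(K,\epsilon)$ configurations of each scale. Call a configuration of scale $a$ *large* if $2^a>\sigma/(Ch^2)$, and *small* otherwise. Fewer than $Ch^2$ blocks have large configurations, and the number of large configurations is bounded in terms of $K$ and $\epsilon$.

*The linear program.* Enumerate the configuration of the last block and the multiplicities of the large configurations among the other blocks. For each choice, solve the following program.

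Each configuration $\varphi$ has a real multiplicity $x_\varphi\ge0$, fixed by the choice if $\varphi$ is large. Together with the last block, the multiplicities must use exactly the available number of jobs of each type. Each $\varphi$ also has variables $(b_i,W_i)$ forming a closed block for its vectors multiplied by $x_\varphi$. The last block has its own variables and need not be closed. The objective is the value formula applied to all these blocks.

The constraints are linear and the objective is convex and piecewise linear. For the correct choice, summing the data of blocks with equal configurations gives a solution of value $(1+O(\epsilon))\mathrm{OPT}$.

*Rounding.* Keep $\lfloor x_\varphi\rfloor$ blocks of each configuration, each with data $(b_i,W_i)/x_\varphi$. Give every leftover job its own closed block. Only small configurations have fractional multiplicities, and
$$\sum_{\varphi\text{ small}}h\,2^{\operatorname{scale}(\varphi)}\le2\epsilon\sigma.$$
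So the leftover jobs have total $\sigma_j$ at most $4\epsilon\sigma$. In a closed block, $\sum b_i$ is at least every coordinate of the sum of its vectors. Discarding the fractional blocks therefore raises the total of the $b_i$ by at most $O(\epsilon\sigma)$, and it does not raise $\sum\|W_i\|$.

Finally restore the original vectors by (O1). Since $\sigma=O(\mathrm{OPT})$, the resulting plan has the required value. The number and sizes of the programs obey the stated time bound. □

## 8 Conclusions

With fixed equal rates and positive waiting and idle costs, the best approximation exponents for SAA-SSP are $1$ in the number of surgeries and $1/2$ in the number of scenarios, unless P = NP. With a fixed number $K\ge2$ of scenarios, the problem is strongly NP-complete when $K\beta>\alpha$, but it can be approximated to any accuracy.

The hard instances use correlated durations, so the lower bounds say nothing about independent durations. The algorithmic guarantees depend on the rates and do not cover rates that vary by surgery. It remains open whether the factor $\Lambda$ in Theorem 8 can be removed.

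## 9 Appendix A: Proof of Lemma 9

We round $x$ by the method of [10]. The *rows* are the linear forms $\sum_jx_{jp}$ for $p\le P+1$, together with
$$\sum_jx_{jp}(X_j^k)^+/c_p\quad\text{and}\quad\sum_jx_{jp}(-X_j^k)^+/c_p\qquad(p\le P,\ k\le K).$$
All coefficients are nonnegative, and those of any one variable sum to at most $1+\sigma_j/c_p\le2$.

Suppose that $f>0$ variables are fractional. Call a row *active* if its coefficients on these variables sum to more than $4$. Fewer than $f/2$ rows are active. At most $f/2$ jobs have a fractional variable, since each such job has at least two. Hence some nonzero direction, supported on the fractional variables, preserves all active rows and all equations $\sum_px_{jp}=1$. Move in this direction until another variable becomes integral, and repeat.

A row that becomes inactive stays inactive and subsequently changes by at most $4$ in total. In the final assignment, each slot thus has at most $2L+4\le6L$ jobs. Moreover, (8) and (9) hold with the same $V_p$ and with $\delta_p'=\delta_p+8c_p$.

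Sequence the jobs slot by slot, in any order within a slot. Start with all $b_i=0$. For each $p\le P$, add $\delta'_p$ to the $b_i$ of the first job in a slot after $p$, if there is one. Take the least nonnegative solution of (3):
$$W_i=\max\Big\{0,\ \max_{h\le i}\sum_{r=h}^i(X_{\pi(r)}-b_r\mathbf 1)\Big\}.$$

Let $Z_p$ be the sum of $X_j^+$ over the jobs in slot $p$. Suppose that position $i$ lies in slot $p$ and position $h\le i$ lies in slot $p'$. If $p'=p$, the inner sum is at most $Z_p$. If $p'<p$, it includes the deductions $\delta'_{p'},\dots,\delta'_{p-1}$. By (8) and then (9), it is at most
$$(Z_{p'}-\delta'_{p'}\mathbf 1)+(V_{p-1}-V_{p'})+Z_p\le V_{p-1}+Z_p.$$
Hence $W_i\le V_{p-1}+Z_p$, and the load is at most
$$\sigma+6L\Big(\sum_p\|V_p\|+\sigma\Big)+K\sum_p\delta_p'\le6\Psi+8K|c|+7L\sigma.\qquad\square$$

## 10 Appendix B: Proof of Lemma 10

Let $r$ be the least positive integer with $2^{r^2-r-1}>L$, and put $\lambda=2^r$. Then $r\ge2$, and minimality gives $2^{r^2-3r+1}\le L$.

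For $0\le a\le r$ and $0\le q\le r^2$ we define a list $\mathcal T(a,q)$. It is empty if $\lambda^a\ge2^q$, which includes the cases $a=r$ and $q=0$. Otherwise it is the concatenation
$$\mathcal T(a,q-1),\ \ \lambda^a,\ \ \mathcal T(a+1,q),\ \ \lambda^a,\ \ \mathcal T(a,q-1).\tag{11}$$
All entries of $\mathcal T(a,q)$ are at least $\lambda^a$.

*Claim: Every list with entries in $\{\lambda^a,\lambda^{a+1},\dots\}$ and sum less than $2^q$ can be placed in $\mathcal T(a,q)$ with properties 1 and 2.*

We use induction on $q+r-a$. If $\lambda^a\ge2^q$, the list is empty. Otherwise consider its entries equal to $\lambda^a$. Let $x$ be the last one whose predecessors in the list sum to less than $2^{q-1}$. Let $y$ be the first one whose predecessors sum to at least $2^{q-1}$. Either may be absent, in which case the part before $x$ or after $y$ is taken to be empty.

The entries before $x$ sum to less than $2^{q-1}$, and so do the entries after $y$. By induction they can be placed in the two outer lists of (11). Place $x$ and $y$ in the two single slots. The remaining entries are consecutive and at least $\lambda^{a+1}$, so they can be placed in the middle list. Any consecutive pair split between two parts includes $x$ or $y$, and so has minimum $\lambda^a$. Property 2 therefore holds for such pairs too. This proves the claim.

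Let $\mathcal T$ be the concatenation of $\mathcal T(0,r^2),\dots,\mathcal T(r-1,r^2)$, with all entries divided by $L$. Given $v_1,\dots,v_e$, let $u_i$ be the least number in $\{1,\lambda,\lambda^2,\dots\}$ with $u_i\ge Lv_i$. Then
$$\sum u_i\le L+\lambda L\le2^{r+1}L<2^{r^2}=\lambda^r.$$
For $0\le a<r$, let $I_a$ be the set of indices $i$ with $\min_{h\ge i}u_h=\lambda^a$. These sets are consecutive intervals that cover $1,\dots,e$. A nonempty $I_a$ has entries at least $\lambda^a$, and its last entry equals $\lambda^a$. Place it in $\mathcal T(a,r^2)$ by the claim. Before division by $L$, every slot after its last entry has capacity at least $\lambda^a$. This gives property 2 between intervals, as well as property 3. Since $u_i/L\ge v_i$, all three properties hold for $v$.

It remains to bound the weight. Put $f(a,q)=2+|\mathcal T(a,q)|/2^q$. Then $f=2$ for empty lists. Otherwise (11) gives $f(a,q)\le f(a,q-1)+f(a+1,q)$. Pascal's rule yields $f(a,q)\le2\binom{q+r-a}{q}$, and so
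$$\Lambda=|\mathcal T|\le\frac{r\,2^{r^2+1}}{L}\binom{r^2+r}{r}\le r\,8^r\binom{r^2+r}{r}=2^{O(r\log r)}.$$
Since $r=O(\sqrt{\log K})$, this is the stated bound. Each entry of $\mathcal T$ is at least $1/L$, so $\mathcal T$ has at most $L\Lambda$ slots and can be built in polynomial time. □

## 11 References

[1] C. Mancilla and R. H. Storer, "Stochastic sequencing and scheduling of an operating room," Lehigh University, November 2009.

[2] B. Denton and D. Gupta, "A sequential bounding approach for optimal appointment scheduling," *IIE Transactions*, vol. 35, pp. 1003–1016, 2003.

[3] B. Denton, J. Viapiano, and A. Vogl, "Optimization of surgery sequencing and scheduling decisions under uncertainty," *Health Care Management Science*, vol. 10, pp. 13–24, 2007.

[4] Q. Kong, C.-Y. Lee, C.-P. Teo, and Z. Zheng, "Appointment sequencing: Why the smallest-variance-first rule may not be optimal," *European Journal of Operational Research*, vol. 255, pp. 809–821, 2016.

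[5] M. A. de Kemp, M. Mandjes, and N. Olver, "Performance of the smallest-variance-first rule in appointment sequencing," *Operations Research*, vol. 69, pp. 1909–1935, 2021.

[6] S. Mittal, A. S. Schulz, and S. Stiller, "Robust appointment scheduling," *APPROX/RANDOM*, 2014.

[7] A. S. Schulz and R. Udwani, "Robust appointment scheduling with heterogeneous costs," *APPROX/RANDOM*, 2019; arXiv:2611.01478.

[8] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[9] H. Kellerer, V. Kotov, F. Rendl, and G. J. Woeginger, "The stock size problem," *Operations Research*, vol. 46, pp. S1–S12, 1998.

[10] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, pp. 1–8, 1981.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, vol. 32, pp. 130–136, 1985.

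[12] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\epsilon$ in linear time," *Combinatorica*, vol. 1, pp. 349–355, 1981.

[13] M. Jurdziński and R. Lazić, "Succinct progress measures for solving parity games," *LICS*, 2017.

[14] N. Fijalkow, "An optimal value iteration algorithm for parity games," arXiv:1801.09618, 2018.
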